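# Long-Term Multi-Agent Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal runs the same project for $T$ rounds with a pool of $n$ agents. In each round every agent privately works or shirks, and the project publicly succeeds with a probability that depends on the set of agents who work. For a single round and XOS success probabilities, Dütting, Ezra, Feldman and Kesselheim gave a constant-factor approximation to the optimal contract. Over many rounds the principal can also defer wages, dismiss agents and rotate teams, and every contract that keeps a fixed team can lose a factor $\Omega(n)$.

We determine how well the optimal history-dependent contract can be approximated with value and demand queries. We assume XOS success probabilities bounded away from one, limited liability, commitment and no discounting, and we consider pure equilibria with public randomization. Our first main result is an efficient $O(\log\log\min\{n,T\})$-approximation. The ratio improves to a constant against contracts that leave the principal a constant share of the reward. Our second main result is a matching $\Omega(\log\log n)$ lower bound for polynomially many queries, already for $T=n$.

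## 1 Introduction

When only the joint output of a team is observable, each member is tempted to rely on the effort of the others (Holmström, 1982). Deciding whom to employ and how to pay them is then a combinatorial problem (Babaioff et al., 2012). Dütting, Ezra, Feldman and Kesselheim (2023), henceforth DEFK, showed that it has a constant-factor approximation when the success probability is an XOS function of the set of working agents.

Their project is run once, but most teams are employed repeatedly. A wage that has been earned and not yet paid can be forfeited later, so past work serves as collateral for future work. This lets the principal sustain teams that no one-round contract could sustain at a profit.

The standard method for such problems is dynamic programming over the utilities promised to the agents. For a team, this program has an $n$-dimensional state and $2^n$ possible teams in every state. We ask whether a near-optimal long-term contract can nevertheless be computed efficiently, and what it looks like.

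**The model in brief.** Agent $i\in A=[n]$ incurs a cost $c_i\ge0$ in every round in which he works. If the set $S$ works, the round succeeds with probability $f(S)$, and a success is worth $1$ to the principal. Outcomes are public and effort is hidden. The principal commits to recommended teams and non-negative payments as arbitrary functions of the public history. Following the recommendations must be a Nash equilibrium. We assume that $f$ is XOS and that $f(A)\le1-\eta$ for a constant $\eta>0$, so a failure never proves that someone shirked.

### 1.1 Our Contribution

Employing the best single agent gives an $n$-approximation. We know of no better previous guarantee for this problem.

**Main Result 1** (Theorem 3.1). *For XOS rewards with $f(A)\le1-\eta$ and every horizon $T$, an $O(\log\log\min\{n,T\})$-approximation to the optimal long-term contract can be computed efficiently with value and demand queries. Against contracts that leave the principal at least a given share $\gamma$ of the expected reward, the ratio $O(\log\log(1/\gamma))$ is achievable. The hidden constants depend only on $\eta$.*

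For $T=1$, halving $f$ and all costs gives $\eta=1/2$ without changing the problem. The result therefore contains the XOS guarantee of DEFK, up to the constant.

The contract we compute has one of two forms. The first keeps a fixed team and possibly stops after poor results. The second is a *ladder*: agents first work alone, then in teams whose success probability is allowed to double from phase to phase, and their unpaid wages secure each promotion.

The doubly logarithmic factor cannot be removed.

**Main Result 2** (Theorem 4.1). *Every algorithm that makes polynomially many value and demand queries has approximation ratio $\Omega(\log\log n)$ for XOS rewards, even when $f(A)\le1/2$ and $T=n$.*

So the best ratio in terms of $n$ is $\Theta(\log\log n)$, compared with $\Theta(1)$ for one round. The lower bound uses rewards that are not submodular, and we leave open whether submodular rewards admit a constant ratio.

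### 1.2 Our Techniques

We describe a contract by each agent's *account*, which is his expected final payment less the expected cost of his remaining work. Work raises the account by $c_i$ on average. Incentives force it to fluctuate with the team's outcome, and limited liability keeps it non-negative. The principal earns the welfare minus the initial accounts, which we call *rents*.

**Example 1.1** (Fixed teams lose a linear factor). Let $n$ be large, $T=n^3$ and $\delta=n^{-5}$. Let $f(S)=|S|/(2n)$ and $c_i=(1-\delta)/(2n)$. Consider a contract that always recommends either one fixed team or nobody. If the team has two or more members, each needs an account of at least $c_i$ when it first works, by (2) below. This amount is rent, and it exceeds the largest possible welfare $T\delta/2$. So such a contract earns at most $T\delta/(2n)$, the welfare of one agent. The ladder of Lemma 3.5 earns at least $T\delta/16$.

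**The approximation algorithm.** To bound the optimum we follow the *logarithm* of each account. Wages raise it and the noise of a large team lowers it. The resulting inequality turns an agent's rent into a charge for each round that he works. These charges depend on the team, but we show that $O(\log\log n)$ price vectors account for them in any one round. Demand queries therefore either bound the utility of every contract or exhibit a profitable team. In the second case we use the scaling lemma of DEFK or build a ladder.

**The lower bound.** We use $\Theta(\log\log n)$ classes of agents with very different costs. The noise created by one class quickly exhausts the accounts of every cheaper class. All classes can work together only if each rotates among many groups that have built up their accounts jointly. We hide which groups can do so.

### 1.3 Related Work

**Multi-agent contracts.** The closest work is DEFK. We take from it the one-round model, the square-root prices and the scaling lemma. For one round, Feldman et al. (2026) obtain a $(3.287+\varepsilon)$-approximation for submodular rewards, and Ezra et al. (2026) obtain a tight $O(\sqrt n)$-approximation for subadditive rewards, both with value and demand queries. In Dütting et al. (2026) the agents arrive online, but the project is run once.

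**Algorithms for repeated and bundled contracts.** Collina et al. (2024) give regret guarantees for a principal who selects one agent in each round. Bollini et al. (2024) compute history-dependent contracts for a single agent. Saig et al. (2026) bundle several tasks of a single agent, and list sequential versions among their open directions.

**Dynamic moral hazard.** Radner (1985) and Fudenberg et al. (1994) study efficiency in a fixed game as the players become patient. Promised utilities are due to Spear and Srivastava (1987) and Abreu et al. (1990), and Proposition 2.1 is a standard instance of their method. Deferred wages act as a bond in Lazear (1979). Firm size grows with a single agent's promised utility in Clementi and Hopenhayn (2006) and Biais et al. (2010). Sugaya and Wolitzky (2023) bound incentives in repeated games through the variance of continuation payoffs. Our Lemma 3.2 has a similar aim, but uses non-negativity and logarithmic growth, in the manner of Kelly (1956).

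### 1.4 Organization

Section 2 gives the model and basic tools. Section 3 proves the approximation guarantee, and Section 4 proves the lower bound.

## 2 Preliminaries

**Rewards and oracles.** The function $f:2^A\to[0,1-\eta]$ is *XOS*, that is, a maximum of additive functions with non-negative coefficients. It is therefore monotone and subadditive, with $f(\emptyset)=0$. For a vector $p$ we write $p(S)=\sum_{i\in S}p_i$. Define

$$W(S)=f(S)-c(S),\qquad m_i(S)=f(S)-f(S\setminus\{i\}),\qquad \alpha_i(S)=\frac{c_i}{m_i(S)}\quad(i\in S).$$

Here $\alpha_i(S)=0$ if $c_i=0$, and $\alpha_i(S)=\infty$ if $m_i(S)=0<c_i$. We call $W(S)$ the *welfare* of $S$.

A *value query* returns $f(S)$. A *demand query* at prices $p\ge0$ returns a maximizer of $f(S)-p(S)$. It can be restricted to a subset of the agents by giving the others price $2$.

**Long-term contracts.** In round $t\in[T]$ the principal announces a team $S_t$, based on past outcomes and public random draws. Each agent then privately works or shirks. The outcome $X_t\in\{0,1\}$ is public, and equals $1$ with probability $f(S)$ if the set $S$ worked. We write $f_t=f(S_t)$.

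All parties are risk neutral and do not discount. We may therefore postpone all payments to the end, when agent $i$ receives an amount $\pi_i\ge0$ of finite mean, determined by the public history. A contract is *valid* if no agent gains from any adaptive deviation when the others follow the recommendations. Its *reward* is $\mathbb E\sum_tf_t$, and its *utility* is the reward minus $\sum_i\mathbb E\pi_i$. Let OPT be the supremum of the utility over valid contracts.

An algorithm is *efficient* if it uses $\mathrm{poly}(n)$ queries and real arithmetic operations (including roots and logarithms) for preprocessing and for each round. Hidden constants depend only on $\eta$. We read $\log\log x$ as $\ln\ln(16x)$, which exceeds $1$ for $x\ge1$.

**Accounts.** Let $\mathcal F_t$ be the public history up to the announcement of $S_t$, and let $\mathcal F_{T+1}$ be the complete public history. The *account* and the *rent* of agent $i$ are

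$$U_{i,t}=\mathbb E\big[\pi_i-c_i\,|\{s\ge t:i\in S_s\}|\ \big|\ \mathcal F_t\big],\qquad u_i=\mathbb E\,U_{i,1}.$$

The principal's utility equals $\mathbb E\sum_tW(S_t)-\sum_iu_i$.

**Proposition 2.1.** *(a) In a valid contract, almost surely $U_{i,t}\ge0$ and*

$$\mathbb E[U_{i,t+1}\mid\mathcal F_t,X_t]=U_{i,t}+c_i\mathbf 1[i\in S_t]+\beta_{i,t}(X_t-f_t)\tag{1}$$

*for some $\mathcal F_t$-measurable $\beta_{i,t}$. If $i\in S_t$ and $c_i>0$, then $m_i(S_t)>0$, $\beta_{i,t}\ge\alpha_i(S_t)$, and*

$$U_{i,t}\ge\alpha_i(S_t)\,f(S_t\setminus\{i\}).\tag{2}$$

*(b) Conversely, fix initial accounts and a rule that chooses teams with all $\alpha_i(S_t)$ finite. After round $t$, add $c_i+\alpha_i(S_t)(X_t-f_t)$ to the account of each $i\in S_t$. Suppose the rule is solvent, meaning that the final accounts are non-negative for every outcome sequence. Then paying out the final accounts is a valid contract, and its rents are the initial accounts.*

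*Proof.* (a) An agent can shirk from round $t$ on and still receive a non-negative payment, so $U_{i,t}\ge0$. Equation (1) follows from the tower rule, because $X_t$ is binary. Shirking in round $t$ alone saves $c_i$ and loses $\beta_{i,t}m_i(S_t)$, so $\beta_{i,t}m_i(S_t)\ge c_i$. The right side of (1) is non-negative at $X_t=0$, which gives (2).

(b) If $i\in S_t$, his account grows in expectation by $c_i$ when he works and by $0$ when he shirks. If $i\notin S_t$, it does not change. So under any strategy, his account minus the costs he has incurred is a supermartingale. It is a martingale when he follows the recommendations. ∎

Under the rule in (b), an agent who works alone gains $\alpha_i(\{i\})X_t\ge0$. Working alone thus requires no account.

**Auxiliary lemmas.** Every set $S$ has a *supporting vector* $a\ge0$, with $a(S)=f(S)$ and $a(R)\le f(R)$ for all $R$. We use these vectors only in the analysis. The definition gives, for all $i\in S$, all $B\subseteq A$ and all prices $p$,

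$$m_i(S)\le a_i\le f(\{i\}),\qquad \sum_{j\in S\cap B}(a_j-p_j)^+\le\max_{R\subseteq B}\big(f(R)-p(R)\big).\tag{3}$$

**Lemma 2.2** (DEFK, scaling lemma with $\delta=1/2$). *Given $D\subseteq A$ and $0\le\Psi<f(D)$, one can find in polynomial time, with value queries, a set $S\subseteq D$ such that $\Psi/2\le f(S)\le\Psi+\max_{i\in D}f(\{i\})$ and $m_i(S)\ge m_i(D)/2$ for all $i\in S$.*

We also need a standard martingale bound.

**Lemma 2.3.** *Let $\beta_s\ge0$ be $\mathcal F_s$-measurable. Put $M_t=\sum_{s\le t}\beta_s(X_s-f_s)$ and $V_t=\sum_{s\le t}\beta_s^2f_s$. For all $x,v>0$,*

$$\Pr[\exists t:\ M_t\le-x\text{ and }V_t\le v]\le e^{-x^2/(2v)}.$$

*Proof.* For $y\ge0$ we have $\mathbb E[e^{-y(X_s-f_s)}\mid\mathcal F_s]\le e^{f_s(y+e^{-y}-1)}\le e^{f_sy^2/2}$. Hence $\exp(-\xi M_t-\xi^2V_t/2)$ is a non-negative supermartingale for $\xi\ge0$. Apply the maximal inequality with $\xi=x/v$. ∎

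## 3 A Doubly Logarithmic Factor for XOS

**Theorem 3.1.** *Fix $\eta>0$, and let $f$ be XOS with $f(A)\le1-\eta$. With value and demand queries, one can efficiently compute:*

1. *a valid contract of utility at least $\mathrm{OPT}/O(\log\log\min\{n,T\})$;*
2. *for any given $\gamma\in(0,1]$, a valid contract that is an $O(\log\log(1/\gamma))$-approximation to every valid contract whose utility is at least $\gamma$ times its reward.*

Throughout, let $\kappa=\eta^2/16$, $\varepsilon=\kappa/1024$ and $\psi(x)=\min\{x,x^2\}$.

### 3.1 A Logarithmic Bound on Rents

A *job* is a pair $(i,t)$ with $i\in S_t$. The next lemma limits the noise that an agent can bear over all his jobs.

**Lemma 3.2.** *In a valid contract, for every agent $i$ with $c_i>0$ and every $d\ge c_i$,*

$$\mathbb E\sum_{t:\,i\in S_t}\left[\frac1T\ln\Big(1+\frac{U_{i,t}}d\Big)+\kappa f_t\,\psi\Big(\frac{\alpha_i(S_t)}{d+U_{i,t}}\Big)-\frac{2c_i}{d+U_{i,t}}\right]\le\frac{2u_i}d.$$

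*Proof.* Drop the index $i$ and let $s_t=d+U_t$. If the agent is idle in round $t$, Jensen's inequality gives $\mathbb E[\ln s_{t+1}\mid\mathcal F_t]\le\ln s_t$.

If he works, put $x=\beta_t/(s_t+c)$, so that $x\ge\alpha(S_t)/(2s_t)$. We use (1), Jensen's inequality, and the bounds $\ln(1-y)\le-y$ and $\ln(1+y)\le y-\psi(y)/4$ for $y\ge0$:

$$\begin{aligned}\mathbb E[\ln s_{t+1}\mid\mathcal F_t]&\le\ln(s_t+c)+f_t\ln\big(1+(1-f_t)x\big)+(1-f_t)\ln(1-f_tx)\\&\le\ln s_t+\frac c{s_t}-\frac{f_t}4\psi(\eta x)\ \le\ \ln s_t+\frac c{s_t}-\kappa f_t\,\psi\Big(\frac{\alpha(S_t)}{s_t}\Big).\end{aligned}$$

Let $\Phi_t=\mathbb E\ln(s_t/d)\ge0$ and $\omega_t=2-(t-1)/T$, so that $\omega_t\in[1,2]$ for $t\le T+1$. Then

$$\omega_{t+1}\Phi_{t+1}-\omega_t\Phi_t\le\mathbb E\Big[\mathbf 1[i\in S_t]\Big(\frac{2c}{s_t}-\kappa f_t\,\psi\Big(\frac{\alpha(S_t)}{s_t}\Big)\Big)\Big]-\frac{\Phi_t}T.$$

Sum over $t$, and use $\Phi_1\le u/d$ and $\Phi_t\ge\mathbb E[\mathbf 1[i\in S_t]\ln(s_t/d)]$. ∎

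**Corollary 3.3.** *Let $d\ge c_i>0$ and $\alpha,y>0$. Let $n^*$ be the number of jobs $(i,t)$ of agent $i$ with $\alpha_i(S_t)\ge\alpha$ and $f_t\ge y$. Then*

$$\mathbb E\,\pi_i\ge\mathbb E[n^*]\cdot\min\Big\{\frac d{3T},\ \frac{\kappa y\alpha}4,\ \frac{\kappa y\alpha^2}{8d}\Big\}.$$

*The same holds conditionally on the history at a stopping time, for the jobs from that time on.*

*Proof.* The expected payment is $u_i$ plus the expected cost of the agent's work. So the first two terms in Lemma 3.2 have expected sum at most $2\,\mathbb E\pi_i/d$. For a counted job, the first term is at least $2/(3T)$ if $U_{i,t}\ge d$. Otherwise the second term is at least $\kappa y\,\psi(\alpha/(2d))$.

The argument uses only Proposition 2.1(a). It therefore also applies from a stopping time on, after padding with idle rounds. ∎

### 3.2 Bounding the Benchmark via a Demand Oracle

Let $H=C\log\log\min\{n,T\}$, where the constant $C\ge4/\varepsilon$ is fixed in Section 3.4. A *target* is a number $w>0$ with $w\ge\max_iW(\{i\})$. We will test whether the principal can earn about $w$ per round. Set

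$$\lambda=Hw,\qquad\nu=\min\{\lambda,\sqrt{\lambda/T}\},\qquad p_i=4\max\{c_i,\sqrt{c_i\nu}\}.$$

Agent $i$ is *cheap* if $c_i\le\nu$, and *expensive* if $\nu<c_i\le1$. For an expensive agent define

$$d_i=\max\{1,\lambda/c_i\},\qquad N_i=\max\{1,Tc_i\},\qquad\ell_i=1+\ln(N_i/d_i).$$

We have $N_i\ge d_i$, because $\nu<c_i<\lambda$ implies $Tc_i^2>\lambda$. For $z>0$ let

$$E_z=\{i\text{ expensive}:\ Tc_i>1,\ Tc_i^2\ge z\},\qquad q_i^z=\varepsilon\lambda\Big(\frac{\ell_i}{N_i}+\frac{c_i}z\Big).$$

The two terms of $q_i^z$ charge for the agent's time on the ladder and for the noise that he adds to the team. The target *passes* if

$$\max_{S\subseteq A}\big(f(S)-p(S)\big)\le w\tag{T1}$$

and

$$\max_{S\subseteq E_z}\big(W(S)-q^z(S)\big)\le w\tag{T2}$$

for every $z=Tc_j^2$ with $j$ expensive and $Tc_j>1$. This takes at most $n+1$ demand queries.

Every tested $z$ satisfies $z=c_jN_j\ge c_jd_j\ge\lambda$. If the target passes, then (T2) holds for all $z>0$. Indeed, raising $z$ to $\min_{j\in E_z}Tc_j^2$ preserves $E_z$ and only lowers the prices.

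**Lemma 3.4.** *If the target $w$ passes, every valid contract has utility $O(\lambda T)$.*

*Proof.* Let $(a_{i,t})_i$ be a supporting vector of $S_t$. The utility is $\sum_i\Gamma_i$, where

$$\Gamma_i=\mathbb E\sum_{t:\,i\in S_t}a_{i,t}-\mathbb E\pi_i=\mathbb E\sum_{t:\,i\in S_t}(a_{i,t}-c_i)-u_i.$$

Agents with $c_i>1$ have $\Gamma_i\le0$. Call $a_{i,t}$ the *value* of the job $(i,t)$, and call the job *rich* if $a_{i,t}>2p_i$. By (3) and (T1), the rich jobs of a round have total value at most $2w$.

**Step 1: cheap agents.** Let $y_0=10^5\lambda/\kappa$. The jobs in a round with $f_t<y_0$ have total value $O(\lambda)$. Consider the jobs of a cheap agent $i$ that are not rich and have $f_t\ge y_0$. If $c_i=0$, they have value zero. Otherwise each has value at most $2p_i$, and by (3),

$$\alpha_i(S_t)\ge\frac{c_i}{2p_i}=\frac{p_i}{32\nu}.$$

Apply Corollary 3.3 with $d=6Tp_i$. Since $\nu\le\lambda$ and $T\nu^2\le\lambda$, the minimum in the corollary is

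$$\min\Big\{2p_i,\ \frac{\kappa y_0p_i}{128\nu},\ \frac{\kappa y_0p_i}{49152\,T\nu^2}\Big\}=2p_i.$$

So $\mathbb E\pi_i$ is at least the expected value of these jobs. The cheap agents thus contribute $O(\lambda T)$ in total.

**Step 2: charging rents to the jobs of expensive agents.** Fix an expensive agent and drop his index. Call his job in round $t$ *regular* if $c/2\le a_t\le8c$. Every other job is rich or has $a_t<c/2$. Put

$$v_t=\frac{d+U_t}N,\qquad r_t=\frac{f_t}{cN}.$$

A regular job has $\alpha(S_t)\ge1/8$. As $d\ge1$, its second term in Lemma 3.2 is at least $16\varepsilon f_t/(d+U_t)^2$. Multiplying that lemma by $N/c\ge T$ gives

$$\mathbb E\sum_{\text{jobs}}\Big[\ln\frac{v_tN}d+\frac{16\varepsilon r_t}{v_t^2}\mathbf 1[\text{regular}]-\frac2{v_t}\Big]\le\frac{2Nu}{cd}.\tag{4}$$

Let $\bar n$ be the agent's expected number of jobs. By (1), $\mathbb EU_t\le u+c\bar n$ for all $t$. Hence $\mathbb E\sum_{\text{jobs}}U_t\le Nu/c+N\bar n$. Since $v_t\le1+U_t/N$,

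$$\mathbb E\sum_{\text{jobs}}(v_t-2)\le\frac uc\le\frac{Nu}{cd}.\tag{5}$$

Let $Q_t$ be the sum of the summands in (4) and (5). As $cd\ge\lambda$, we obtain $\mathbb E\sum_{\text{jobs}}\lambda Q_t/(8N)\le u$. Therefore

$$\Gamma\le\mathbb E\sum_{\text{jobs}}\Big(a_t-c-\frac{\lambda Q_t}{8N}\Big).\tag{6}$$

Since $v_t\ge d/N$, we always have $Q_t\ge-4N/d$, and so $\lambda Q_t/(8N)\ge-c/2$. A rich job thus contributes at most its value to (6), and a job with $a_t<c/2$ contributes at most zero.

For a regular job we use the following elementary inequalities, valid for $v,r>0$:

$$\frac{8\varepsilon r}{v^2}+\frac2{\varepsilon r}\ge\frac8v,\qquad\ln v+\frac1v\ge1,\qquad\frac v2+\frac5v\ge2,\qquad v+\frac r{v^2}\ge r^{1/3}.$$

They give

$$Q_t+\frac2{\varepsilon r_t}\ge\ell+\frac{v_t}2+\frac{8\varepsilon r_t}{v_t^2}\ge8\varepsilon\big(\ell+r_t^{1/3}\big).$$

So a regular job $(i,t)$ contributes at most $e_{i,t}+\lambda c_i/(4\varepsilon f_t)$ to (6), where

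$$e_{i,t}=a_{i,t}-c_i-\frac{\varepsilon\lambda}{N_i}\big(\ell_i+r_{i,t}^{1/3}\big).$$

The regular jobs of round $t$ have total cost at most $2f_t$. The terms $\lambda c_i/(4\varepsilon f_t)$ therefore sum to $O(\lambda)$ in each round.

**Step 3: grouping the regular jobs.** Fix a round, drop the index $t$, and let $y=f_t$. It remains to show that $\sum_ie_i=O(\lambda)$, where the sum is over regular jobs.

If $N_i=1$ or $r_i\ge N_i^3$, then $e_i\le w-\varepsilon\lambda\le0$. Discard these agents. The others satisfy $r_i=y/(Tc_i^2)$, so $r_i\le r$ implies $i\in E_{y/r}$. For any group $I$ of them with $r_i\le r$ for all $i\in I$, (3) and (T2) give

$$\sum_{i\in I}e_i\le w+\varepsilon\lambda\sum_{i\in I}\frac{r/r_i-r_i^{1/3}}{N_i}.\tag{7}$$

For the group $\{i:r_i\le2\}$ with $r=2$, the last sum is at most $\sum_i2c_i/y\le4$. For a group $\{i:r^{3/4}<r_i\le r\}$, it is at most zero. Since $r_i<N_i^3\le T^3$, the choices $r=2^{(4/3)^j}$ cover all remaining agents with $O(\log\log T)$ groups.

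For the bound in terms of $n$, let $Y=Ty$. Then $Y=N_i^2r_i$, so $r_i<Y<N_i^5$. If $Y\le n^{10}$, only $O(\log\log n)$ of the groups above are needed. Otherwise, split the agents with $r_i>2$ into the ten groups $Y^{(j-1)/10}<r_i\le Y^{j/10}$. Each term of the last sum in (7) is then at most $Y^{1/10}/Y^{1/5}<1/n$.

Hence $\sum_ie_i=O(\lambda+w\log\log\min\{n,T\})=O(\lambda)$. ∎

### 3.3 The Ladder Contract

The next lemma shows that, given enough rounds, the principal can keep a constant share of the welfare of a team. This holds however small the welfare is compared with the team's cost.

**Lemma 3.5.** *Let $S$ satisfy $w:=W(S)=\max_{R\subseteq S}W(R)>0$ and $\theta:=\min_{i\in S}c_i>0$. Put*

$$Z=f(S),\qquad J=\big\lceil\log_2\min\{|S|,Z/w\}\big\rceil,\qquad G=1200\ln(4J+8).$$

*Suppose that*

$$G\Big(\frac Z{\theta^2}+(J+1)\sum_{i\in S}\frac1{c_i}\Big)\le\frac T{64}.\tag{8}$$

*Then Algorithm 1 is a valid contract of utility at least $Tw/8$. It is efficient and uses only value queries.*

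Let $a$ be a supporting vector of $S$. The maximality of $S$ gives $a_i\ge m_i(S)\ge c_i$. Hence

$$0\le\sum_{i\in R}(a_i-c_i)\le W(R)\le w\qquad\text{for all }R\subseteq S.\tag{9}$$

In particular $c_i\le1$ for all $i\in S$.

To *run* a set $R\subseteq S$, repeatedly remove from it an agent with $m_i(R)<c_i/2$, and let the remaining agents work for one round. Removing $i$ raises the welfare by more than $c_i/2$. By (9), the removed agents have total cost at most $2w$. The remaining agents have $\alpha_i\le2$.

If agent $i$ has worked $n_i$ rounds so far, his *rank* and his *nominal account* are

$$L_i=w+\frac{c_i^2n_i}G,\qquad\mu_i=\frac{GL_i}{c_i}=\frac{Gw}{c_i}+c_in_i.$$

Let $b=\max\{w,Z/|S|\}$, so that $Z\le2^Jb\le2Z$.

> **Algorithm 1: the ladder.**
>
> Open the account of each $i\in S$ with $Gw/c_i$, and update it as in Proposition 2.1(b).
>
> 1. Each agent in turn works alone until $L_i\ge\max\{c_i,b\}$. From the end of this step on, permanently dismiss any agent whose account is below $\mu_i/2$. The later steps refer only to agents who have not been dismissed.
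> 2. For each of the $J$ values $z=b,2b,\dots,2^{J-1}b$:
>    - (a) While $B=\{i:z\le L_i<2z\}$ has $c(B)>4w$: run $B$ if $c(B)\le4z$, and otherwise run a subset of $B$ with cost in $(4z,6z]$.
>    - (b) While $B=\{i:L_i<2z\}$ has $c(B)>4w$: run $B$.
> 3. Call the agents with $L_i\ge2^Jb$ seniors and the others juniors. In each remaining round, run whichever of these two sets has the higher welfare.

The subset in Step 2(a) can be found greedily, since $c_i\le L_i<2z$ for $i\in B$.

*Proof of Lemma 3.5.* **Solvency.** When the phase for $z$ begins, the agents of rank below $z$ have total cost at most $4w$. This follows from Step 1 for the first phase and from Step 2(b) for the others. So the sets run in Step 2(b) cost at most $8w$, and the juniors cost at most $4w$. By (9), $f(R)\le c(R)+w$ for $R\subseteq S$. It follows that every team after Step 1 satisfies

$$f_t\le\min\{9L_i,Z\}\qquad\text{for all }i\in S_t.\tag{10}$$

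In such a round, a worker holds at least $\mu_i/2$ and loses at most $2f_t\le18c_i\mu_i/G\le\mu_i/2$. No account decreases in Step 1. The contract is therefore solvent, and hence valid.

**Duration.** Let $\sigma=\sum_{i\in S}1/c_i$. Since $Z/|S|\ge\theta$, Step 1 takes at most $G\sigma+2GZ/\theta^2$ rounds, including rounding.

Fix a phase $z$. An agent who takes part in Step 2(a) has $c_i<2z$, and works there for at most $\lceil Gz/c_i^2\rceil\le2Gz/c_i^2$ rounds. So the total cost incurred in this step is at most $2Gz\sigma$. A round with $c(B)>4z$ incurs cost at least $4z-2w\ge2z$. There are thus at most $G\sigma$ such rounds.

In the other rounds of Step 2(a), the whole set $B$ is run, and $B$ only shrinks. Suppose that $c(B)>4w$ still holds after $t\ge1$ of these rounds. In each of them, the removed agents made up less than half the cost of the current set $B$. So some member of $B$ worked in more than $t/2$ of them. His rank is still below $2z$, which gives $t<4Gz/\theta^2$. There are therefore at most $6Gz/\theta^2$ such rounds. The same argument applies to Step 2(b).

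The values of $z$ sum to at most $2Z$. By (8), Steps 1 and 2 together take at most $(J+1)G\sigma+26GZ/\theta^2\le T/2$ rounds.

**Dismissals.** Fix an agent and drop his index. His account minus $\mu$ is a martingale of the form in Lemma 2.3. Each of his rounds in Step 1 adds at most $c$ to $V$. By (10), each later round adds at most $4\min\{9L,Z\}$. He has worked at most $GL/c^2$ rounds, and $c\le\min\{L,Z\}$ after Step 1. So from then on,

$$V\le37\,GL\min\{L,Z\}/c^2.$$

Let $x=2^jb$ with $j\ge0$. A dismissal at a rank in $[x,2x)$ requires the martingale to be below $-Gx/(2c)$ while $V\le148\,Gx\min\{x,Z\}/c^2$. By Lemma 2.3, this has probability at most $\zeta^{\max\{1,x/Z\}}$, where $\zeta=e^{-G/1184}\le1/(4J+8)$. The agent is thus dismissed with probability at most

$$(J+1)\zeta+\sum_{j\ge1}\zeta^{2^j}\le(J+2)\zeta\le\frac14.$$

**Utility.** By (9), every round has non-negative welfare. A round of Step 3 has welfare at least half the sum of $a_i-c_i$ over the agents who are never dismissed. This is at least $3w/8$ in expectation. The rents total $Gw\sigma\le Tw/64$. The utility is therefore at least $3Tw/16-Tw/64\ge Tw/8$. ∎

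### 3.4 Computing a Good Contract from a Failed Test

**Lemma 3.6.** *Let $C$ be large enough in terms of $\eta$. If a target $w$ does not pass, one can efficiently compute a valid contract of utility at least $Tw/8$.*

*Proof.* **Case 1: (T1) fails.** Let $D$ be a demand set at prices $p$. Then $f(D)>w$, and $m_i(D)\ge p_i\ge4c_i$ for all $i\in D$. Together with $W(\{i\})\le w$, this gives $f(\{i\})\le2w$.

Apply Lemma 2.2 with $\Psi=w$. We obtain a set $S$ with $y:=f(S)\in[w/2,3w]$ and $m_i(S)\ge2\max\{c_i,\sqrt{c_i\nu}\}$ for all $i\in S$. By (3), the marginals in $S$ sum to at most $y$. Hence

$$W(S)\ge\frac y2,\qquad\sum_{i\in S}\alpha_i(S)\le\sum_{i\in S}\frac{m_i(S)}{4\nu}\le\frac y{4\nu}.$$

If $y\le2\nu$, recommend $S$ in every round and pay each $i\in S$ the amount $\alpha_i(S)$ per success. This is valid and earns at least $Ty/2\ge Tw/4$.

Now let $y>2\nu$. Since $H\ge108$, we have $y\le\lambda/36$. So $\nu=\sqrt{\lambda/T}$ and $Ty>4$. Open the account of $i\in S$ with $3\alpha_i(S)\sqrt{Ty}$. Recommend $S$ until $\sum_{s\le t}(X_s-y)\le-2\sqrt{Ty}$ first holds, and nobody afterwards. This is solvent, since the sum falls by at most $1$ per round. By Lemma 2.3, it stops early with probability at most $e^{-2}<1/4$. Its utility is at least

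$$\frac34\cdot\frac{Ty}2-3\sqrt{Ty}\cdot\frac y{4\nu}=Ty\Big(\frac38-\frac34\sqrt{y/\lambda}\Big)\ge\frac{Ty}4\ge\frac{Tw}8.$$

**Case 2: (T2) fails at a tested $z$.** Write $q=q^z$, and let $D$ be a demand set within $E_z$ at prices $c+q$. Then $m_i(D)\ge c_i+q_i$ for $i\in D$. By (3), $W(R)\ge q(R)$ for all $R\subseteq D$. In particular $q_i\le w$ for $i\in D$.

Let $B=D$ if $q(D)\le w$. Otherwise choose $B\subseteq D$ greedily with $w<q(B)\le2w$. In both cases $W(B)>w$ and $q(B)\le2w$.

Delete agents from $B$ as long as $\max_{R\subseteq B}W(R)>2w$, which a demand query decides. By subadditivity, each deletion lowers this maximum by at most $w$. Let $S$ attain the final maximum. Then $S$ maximizes welfare among its subsets, $w<W(S)\le2w$, and $q(S)\le2w$.

We verify (8) for $S$, with $Z,\theta,J,G$ as in Lemma 3.5. From $q(S)\le2w$ and $z\ge\lambda=Hw$ we get

$$\sum_{i\in S}\frac{\ell_i}{c_i}\le\frac{2T}{\varepsilon H},\qquad Z\le c(S)+2w\le\frac{4z}{\varepsilon H}\le\frac{4T\theta^2}{\varepsilon H}.$$

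So $|S|\le Z/\theta\le T\theta$ and $Z/W(S)\le4z/(\varepsilon\lambda)$. For every $i\in S$, it follows that

$$\min\Big\{|S|,\frac Z{W(S)}\Big\}\le\frac4\varepsilon\min\Big\{Tc_i,\frac{Tc_i^2}\lambda\Big\}=\frac{4N_i}{\varepsilon d_i}.$$

Hence $J+1=O(\ell_i)$ for all $i\in S$, and the left side of (8) is $O(GT/H)$. Also $|S|\le\min\{n,T\}$, so $G=O(\log\log\min\{n,T\})$. These hidden constants do not depend on $C$. So (8) holds for large $C$, and Lemma 3.5 gives the contract. ∎

### 3.5 Putting It All Together

*Proof of Theorem 3.1.* Let $w_0=\max_iW(\{i\})$. If $w_0\le0$, subadditivity gives $\mathrm{OPT}=0$, and the empty contract is optimal.

Otherwise let $w$ be the first of the targets $w_0,2w_0,4w_0,\dots$ that passes. All prices in the tests are at least the costs, and $W(S)\le nw_0$ for all $S$. So only $O(\log n)$ targets are tried.

If $w=w_0$, employ the best single agent with an empty initial account, which earns $Tw$. Otherwise apply Lemma 3.6 to $w/2$, which earns at least $Tw/16$. By Lemma 3.4, $\mathrm{OPT}=O(HTw)$. This proves part 1.

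For part 2, let $\rho=2/\gamma$. Use the same algorithm with $H=C\log\log\rho$, and test (T2) at the values $z=\min\{Tc_j^2,\rho\lambda\}$, which are still at least $\lambda$. Lemma 3.6 remains true, because now $Z/W(S)\le4\rho/\varepsilon$ and so $G=O(\log\log\rho)$.

A passing target now satisfies (T2) for all $z\le\rho\lambda$. Steps 1 and 2 in the proof of Lemma 3.4 do not use (T2). In Step 3, define $r_i$ with $y'=\min\{y,\rho\lambda\}$ in place of $y$. This only increases $e_i$, and (7) holds for the new quantities whenever $r\ge1$.

Every agent with $N_i>1$ has $Tc_i^2\ge\lambda$, so $r_i\le\rho$. Thus $O(\log\log\rho)$ groups suffice. The group $\{i:r_i\le2\}$ contributes at most $w+4\varepsilon\lambda y/y'\le w+\lambda+y/\rho$.

So the utility of any valid contract is at most $O(HTw)$ plus $\gamma/2$ times its reward. If its utility is at least $\gamma$ times its reward, it is therefore $O(HTw)$. ∎

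## 4 Inapproximability Result for XOS

We allow the algorithm to be randomized and to make queries while the contract runs. It must implement a valid contract on every input and for every value of its coins. We may then regard its coins as a public draw made before the first round.

**Theorem 4.1.** *Consider any such algorithm that makes $\mathrm{poly}(n,T)$ value and demand queries in total. For infinitely many $n$, there is an XOS instance with $T=n$ and $f(A)\le1/2$, together with a demand oracle for it, on which the algorithm's expected utility is at most $\mathrm{OPT}/\Omega(\log\log n)$.*

We construct a baseline instance and a random planted instance. Their optimal utilities differ by a factor $\Omega(\log\log n)$, and few queries cannot tell them apart.

### 4.1 Distribution Over Reward Functions

Let $K$ be a large integer, and set

$$h=2^{2^K},\qquad x_k=h^{4^k},\qquad N=x_K^7,\qquad T=N^2,\qquad w=T^{-3}.$$

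Then $\log_2T=14\cdot8^K$. So $K=\Theta(\log\log T)$, and $h$ exceeds every fixed power of $\log T$. For $k\in[K]$, define the integers

$$N_k=\frac N{x_k},\qquad g_k=\frac N{h^3x_k^3},\qquad B_k=h^2x_k^2,\qquad P_k=B_kg_k=\frac{N_k}h.$$

All are powers of two. Substitution shows that

$$g_k^2\ge N_k,\qquad\text{and}\qquad g_jN_j\ge h^4N_k^2\quad\text{for }j<k.\tag{11}$$

Class $A_k$ consists of $4P_kB_k$ disjoint *rows* of $g_k$ agents each. Every agent in it has cost $c_k=N_k/T\ge1/T$. The classes contain $\sum_k4P_k^2\le T$ agents. We add agents of cost $1$ that do not affect the reward until $n=T$.

A subset of $A_k$ is *sparse* if it has at most $P_k$ members and at most $h$ rows contain two or more of them. The *baseline* reward is $f=\sum_kF_k$, where

$$F_k(S)=\max\Big\{\Big(c_k+\frac w{g_k}\Big)\max_{R\text{ a row of }A_k}|S\cap R|,\ \ c_k\max_{R\subseteq A_k\text{ sparse}}|S\cap R|\Big\}.$$

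For the *planted* reward, choose $B_k$ *hidden* rows of each class uniformly at random, and let $\mathcal P_k$ be their union. Then set

$$f^+(S)=\sum_k\max\{F_k(S),\ c_k|S\cap\mathcal P_k|\}.$$

Both functions are XOS and are bounded by $\sum_k(c_kP_k+w)\le1/2$. Under both, every set has welfare at most $Kw$. We use the results of Section 3.1 with $\eta=1/2$.

### 4.2 The Principal's Utility in the Planted Instance

**Lemma 4.2.** *Every planted instance has $\mathrm{OPT}\ge KTw/4$.*

*Proof.* Let $G=\sqrt h$. Start all accounts at zero and use the following fixed schedule.

First train the classes one after another. Class $k$ goes through stages $j=0,\dots,\log_2P_k$. In stage $j$, split $\mathcal P_k$ into blocks of size $2^j$, and let each block work by itself for $G2^j/c_k$ rounds. A stage takes $GP_k/c_k=T/G$ rounds, so all training takes at most $T/2$ rounds. Every $R\subseteq\mathcal P_k$ satisfies $c_k|R|\le f^+(R)\le c_k|R|+w$. So each block has non-negative welfare, and its members have $\alpha_i\le2$.

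Then, for $T/2$ rounds, recommend one full hidden row from every class. The hidden rows of a class take equal turns. Each of these teams has welfare $Kw$, and its members have $\alpha_i\le1$.

Let $\mu$ be the cost that an agent has incurred so far, and let $V$ be the quantity of Lemma 2.3 for his account. Both are deterministic under this schedule. Stage $j$ adds at most $8G4^j$ to $V$, and $\mu\ge G2^j$ once it is complete. The last $T/2$ rounds add at most $T/B_k=P_k^2$, and by then $\mu\ge GP_k$. Hence $V\le44\mu^2/G$ at all times after his stage $0$.

Stop all work as soon as an agent who has completed stage $0$ has an account below $\mu/2$. By Lemma 2.3 and a union bound, this happens with probability at most $nTe^{-G/352}\le1/2$.

The contract is solvent. In stage $0$ agents work alone, and later every worker holds at least $G/2\ge2$. There are no rents, so the utility is at least $\frac12\cdot\frac T2\cdot Kw$. ∎

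### 4.3 The Principal's Utility in the Baseline Instance

**Lemma 4.3.** *In the baseline instance, every valid contract with non-negative utility satisfies $\mathbb E\sum_tW(S_t)\le4Tw$.*

Fix such a contract. Its rents total at most $KTw$. Let $W_{k,t}=F_k(S_t)-c_k|S_t\cap A_k|$.

Every member of $S_t$ has a positive marginal, by Proposition 2.1(a). So the added agents never work, and $S_t\cap A_k$ is contained in any row or sparse set that attains $F_k(S_t)$. There are two possibilities:

- $S_t\cap A_k$ lies in one row, and $W_{k,t}=w|S_t\cap A_k|/g_k$.
- $S_t\cap A_k$ is sparse, and $W_{k,t}=0$.

In both cases, at most $h$ rows of $A_k$ contain two or more workers. Moreover $m_i(S_t)\le2c_k$ for a worker $i\in A_k$, so $\alpha_i(S_t)\ge1/2$.

The next claim says that a class produces little welfare in rounds that are noisy for it.

**Claim 4.4.** *Let $y_k=h^3N_k^2/T$. Then $\mathbb E\sum_tW_{k,t}\mathbf 1[f_t\ge y_k]\le2Tw/K$.*

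*Proof.* Write $g=g_k$. Agent $i\in A_k$ *enters* in the first round $\sigma_i\le T$ in which $U_{i,\sigma_i}\ge1/(2T)$. Put $\sigma_i=T+1$ if there is no such round. By (2), he can only work alone before he enters.

*Few agents enter.* If an agent works alone and the round fails, then by (1) his expected next account is at most his current one. So his account, stopped at $\sigma_i$ and set to zero if he succeeds alone before then, is a non-negative supermartingale. The probability that he enters without first succeeding alone is thus at most $2Tu_i$.

A round in which a member of $A_k$ works alone succeeds with probability at most $2c_k$. So the expected number of members of $A_k$ who enter is at most

$$2c_kT+2T\cdot KTw\le3N_k.$$

*Few rows open.* A row *opens* in the first round $\tau\le T$ by which at least $g/K$ of its members have entered. Put $\tau=T+1$ if it never opens. By (11), the expected number of rows that open is at most $3N_kK/g\le hg$.

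A member $i$ of the row is *late* if $\tau\le T$ and $\sigma_i\ge\tau$. This is determined at time $\tau$. In every row, fewer than $g/K$ members enter without being late.

*Late agents are paid little.* Only rounds of working alone occur before $\sigma_i$, and there are at most $T$ such rounds over all agents. With $\tau$ denoting the opening time of the row of $i$, optional stopping in (1) gives

$$\sum_{i\in A_k}\mathbb E\big[\mathbf 1[i\text{ late}]\,U_{i,\tau}\big]\le\sum_{i\in A_k}\mathbb E\,U_{i,\min\{\tau,\sigma_i\}}\le KTw+c_kT\le2N_k.$$

In any round, the number of late workers is at most the number of rows that open, plus $hg$. So the expected cost of their work is at most $2hg\,c_kT=2hgN_k$. By the definition of accounts, the expected total payment to late agents is at most $2N_k+2hgN_k\le4hgN_k$.

*Late agents rarely work in noisy rounds.* Apply Corollary 3.3 to each late agent from time $\tau$ on, with $\alpha=1/2$, $y=y_k$ and $d=\sqrt{Ty_k}=h^{3/2}N_k$. The minimum in the corollary is $\kappa d/(32T)$. So the expected number of jobs of late agents with $t\ge\tau$ and $f_t\ge y_k$ is at most

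$$4hgN_k\cdot\frac{32T}{\kappa h^{3/2}N_k}=\frac{128\,Tg}{\kappa\sqrt h}\le\frac{Tg}K.$$

Finally, consider a round with $f_t\ge y_k$ and $W_{k,t}>0$. The team is not a singleton, because $y_k>2c_k$. So its members in $A_k$ have all entered, and they lie in one row. Fewer than $g/K$ of them are not late, and the late ones have $t\ge\sigma_i\ge\tau$. Each contributes $w/g$ to $W_{k,t}$. The expectation in the claim is therefore at most $(w/g)\cdot2Tg/K$. ∎

*Proof of Lemma 4.3.* Fix a round, and let $j$ be the first class with $W_{j,t}\ge w/K$, if there is one. Then $f_t\ge g_jc_j/K$. By (11), this is at least $y_k$ for every $k>j$. The classes before $j$ contribute at most $w$ in total, and class $j$ contributes at most $w$. Hence

$$W(S_t)\le2w+\sum_kW_{k,t}\mathbf 1[f_t\ge y_k].$$

This also holds when there is no such $j$. Sum over $t$ and apply Claim 4.4. ∎

### 4.4 Limiting the Power of Queries

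Fix a deterministic demand oracle for $f$. Let the oracle for $f^+$ return the same answer whenever that answer is correct for $f^+$.

**Lemma 4.5.** *Any fixed value or demand query has different answers for $f$ and $f^+$ with probability at most $K2^{-h}$.*

*Proof.* Both functions are sums over the classes, so we consider one class $k$ and then take a union bound. A fixed family of at most $2P_k$ rows contains $h$ or more hidden rows with probability at most

$$(2P_k)^h\Big(\frac{B_k}{4P_kB_k}\Big)^h=2^{-h}.$$

Consider a value query $S$. If $S$ meets at least $P_k$ rows of $A_k$, then $F_k(S)\ge c_kP_k$, and planting has no effect. Otherwise, except with probability $2^{-h}$, it meets fewer than $h$ hidden rows. Then $S\cap\mathcal P_k$ is sparse, and again planting has no effect.

Consider a demand query. Order the rows by their lowest price, and call the first $2P_k$ of them *inexpensive*. Except with probability $2^{-h}$, fewer than $h$ of these are hidden, so at least $P_k$ are not hidden.

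In that case take any $S\subseteq\mathcal P_k$. Replace each member outside the inexpensive rows by the lowest-priced agent of a distinct inexpensive row that is not hidden. The new set is sparse, has the same size, and has no higher price. So planting does not raise the maximum of reward minus price in this class. If this holds in every class, then every demand set of $f$ is a demand set of $f^+$, because $f^+\ge f$. ∎

### 4.5 Putting It All Together

*Proof of Theorem 4.1.* If the algorithm has negative expected utility on the baseline instance, we are done. Otherwise Lemma 4.3 bounds its expected welfare on that instance by $4Tw$.

Let the algorithm also query the value of each team $S_t$. Couple its runs on the baseline instance and on a random planted instance. Use the same coins, the same public draws, and the same uniform random variables to generate the outcomes. The two runs coincide until some query is answered differently.

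The baseline run is independent of the hidden rows. By Lemma 4.5, the runs therefore differ with probability at most $\mathrm{poly}(n)\cdot K2^{-h}\le1/K$.

The welfare of the baseline run is non-negative, and the welfare of any run is at most $KTw$. So the expected welfare on the planted instance is at most $4Tw+Tw=5Tw$. Rents are non-negative, so for some choice of hidden rows the expected utility is at most $5Tw$.

By Lemma 4.2, that instance has $\mathrm{OPT}\ge KTw/4$. The approximation ratio is at least $K/20=\Omega(\log\log n)$. ∎

## References

Abreu, D., Pearce, D., and Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*.

Babaioff, M., Feldman, M., Nisan, N., and Winter, E. (2012). Combinatorial agency. *Journal of Economic Theory*.

Biais, B., Mariotti, T., Rochet, J.-C., and Villeneuve, S. (2010). Large risks, limited liability, and dynamic moral hazard. *Econometrica*.

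Bollini, M., Bacchiocchi, F., Castiglioni, M., Marchesi, A., and Gatti, N. (2024). Contracting with a reinforcement learning agent by playing trick or treat. Preprint.

Clementi, G. L. and Hopenhayn, H. (2006). A theory of financing constraints and firm dynamics. *Quarterly Journal of Economics*.

Collina, N., Gupta, V., and Roth, A. (2024). Repeated contracting with multiple non-myopic agents: Policy regret and limited liability. arXiv:2402.17108.

Dütting, P., Ezra, T., Feldman, M., and Kesselheim, T. (2023). Multi-agent contracts. *STOC*. Full version: arXiv:2211.05434.

Dütting, P., Feldman, M., Gal-Tzur, Y., and Kesselheim, T. (2026). Online multi-agent contracts. arXiv:2608.18241.

Ezra, T., Feldman, M., Molina, M., and Schlesinger, M. (2026). Sources of complexity in multi-agent combinatorial contracts. arXiv:2611.41397.

Feldman, M., Schlesinger, M., and Shani, S. (2026). Settling the complexity landscape of multi-agent contracts with binary actions. arXiv:2609.34665.

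Fudenberg, D., Levine, D., and Maskin, E. (1994). The folk theorem with imperfect public information. *Econometrica*.

Holmström, B. (1982). Moral hazard in teams. *Bell Journal of Economics*.

Kelly, J. L. (1956). A new interpretation of information rate. *Bell System Technical Journal*.

Lazear, E. (1979). Why is there mandatory retirement? *Journal of Political Economy*.

Radner, R. (1985). Repeated principal-agent games with discounting. *Econometrica*.

Saig, E., Talgam-Cohen, I., and Tolkowsky, Y. (2026). Multitask contracts: Realizing the value of bundling. arXiv:2612.06008.

Spear, S. and Srivastava, S. (1987). On repeated moral hazard with discounting. *Review of Economic Studies*.

Sugaya, T. and Wolitzky, A. (2023). Monitoring versus discounting in repeated games. *Econometrica*.
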